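\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Finite Termination of the Exact Distributed Gradient Method
with Safeguarded Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The centralized gradient method minimizes a quadratic in finitely many
iterations if its step-sizes run through the reciprocal eigenvalues of the
Hessian. We ask whether this property survives in gradient tracking, the
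iteration behind the Distributed Spectral Gradient method, when the weights are
fixed and the step-sizes must stay within safeguards. The iteration matrices no
longer commute, but the answer is positive on every connected network whose
weight matrix has eigenvalues $1>\lambda_2\ge\dots\ge\lambda_n>0$. For almost
all local Hessians, a finite list of step-sizes from $[\lambda_n^2/L,\,2/L]$,
where $L$ is the largest local curvature, brings every node to the exact
solution from every starting point. The strong convexity constant $\mu$ plays
no role in this interval. For each network we also find necessary and
sufficient safeguards for termination on all quadratics with curvatures in
$[\mu,L]$. Superlinear convergence on non-quadratic costs follows. The general
results are existence theorems. Schedules of polynomial length are constructed
for identical Hessians and for scalar costs.
\end{abstract}

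\section{Introduction}

Let $n$ nodes form a connected network, and let node $i$ hold a strongly convex
cost $f_i:\R^d\to\R$. Exchanging messages only with their neighbors, the nodes
seek the minimizer of
\begin{equation}\label{objective}
f(y)=\sum_{i=1}^n f_i(y).
\end{equation}
A standard \emph{exact} first order method for \eqref{objective} is gradient
tracking \cite{quli,diging}, which converges linearly with a constant
step-size. That case is now well understood. The exact stability limit on
quadratic costs is given in \cite{yang}, and the optimal worst-case linear rate
in \cite{tian}.

\emph{Spectral gradient methods} \cite{bb,raydan} vary the step-size so that it
approximates reciprocal eigenvalues of the Hessian. On a quadratic, the exact
reciprocals give the solution after at most $d$ iterations, and such
termination properties have guided the design of several step-size rules
\cite{yuan,hdl}. Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{dsg} brought
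spectral step-sizes into gradient tracking. Their Distributed Spectral Gradient
method (DSG) chooses the step-sizes so as to make one block of the error
dynamics matrix small, and projects them onto a safeguard interval. They prove
R-linear convergence for narrow intervals; see \cite{mjk} for time-varying
networks and \cite{wang} for a recent adaptive rule. In their experiments the
interval is wide, and it includes values at which the constant step-size method
diverges.

The aim of this paper is to determine how much a safeguard interval permits.
Can step-sizes taken from it make the product of the error dynamics matrices
not just small, but zero? We call such a list of step-sizes a \emph{terminating
schedule}. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues
of the weight matrix, and let $[\dmin,\dmax]$ be the safeguard interval.

Our first result is that, for $\lambda_n>0$ and almost all local Hessians, a
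terminating schedule exists as soon as the interval reaches from
$\lambda_n^2/L$ up to the stability limit, which is at most $2/L$
(Theorem~\ref{generic}). This has no centralized counterpart, since there the
reciprocal of the smallest curvature must be among the step-sizes. Our second
result is that a terminating schedule exists for \emph{all} local Hessians with
spectra in $[\mu,L]$ if and only if
\begin{equation}\label{exact}
\lambda_n>0,\qquad \dmin\le\frac{\lambda_n^2}{L},\qquad
\dmax\ge\frac1\mu,\qquad \dmax>\frac{2\lambda_2}{\mu}
\end{equation}
(Theorem~\ref{all}). In both results all nodes use the same step-size.

Known finite-time distributed methods obtain termination by other means. They
vary the weights \cite{hjov}, an idea combined with gradient tracking in
\cite{njyu}, or they store past iterates and extrapolate their limit \cite{sh}.
The closest work is \cite{yang}, where such extrapolation is applied to
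gradient tracking on quadratics. To our knowledge, termination through the
step-sizes alone has not been studied. In control terms this is deadbeat
control by memoryless output feedback, cf.\ \cite{aw}, with the gain restricted
to a bounded positive multiple of the identity. Our proofs borrow two standard
devices: elements of minimal rank in a matrix semigroup \cite{rr}, and the
indefinite inner product of a symmetric matrix polynomial \cite{glr}.
Palindromic schedules, which we use to lower the rank, also appear in
centralized step-size acceleration \cite{silver}.

Section~2 sets up the model, and Section~3 studies the error dynamics. The
termination theorems are proved in Section~4. Section~5 constructs short
schedules in two special cases, and Section~6 concludes.

\section{Model and preliminaries}

Subsections 2.1 and 2.2 describe the problem and the method. Subsection 2.3
recalls the centralized case, and Subsection 2.4 gives an auxiliary result.

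\subsection{Optimization and network models}

\noindent{\bf Assumption A1.} Every $f_i$ is twice continuously differentiable,
and $\mu I\preceq\nabla^2f_i\preceq LI$ with $0<\mu\le L$.

\noindent{\bf Assumption A2.} The network is undirected and connected, and
$n\ge2$.

\noindent{\bf Assumption A3.} The weight matrix $W$ is symmetric and
stochastic, and $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge.

\medskip
Let $y^*$ minimize \eqref{objective}. Put $x^*=\mathbf 1\otimes y^*$,
$F(x)=\sum_if_i(x_i)$, $\cW=W\otimes I$ and
$\cJ=\frac1n\mathbf 1\mathbf 1^T\otimes I$. The matrix $\cJ$ is the orthogonal
projector onto $\ker(I-\cW)$, so it is a polynomial in $\cW$. Except in
Corollary~\ref{super}, the costs are quadratic:
$$
f_i(y)=\tfrac12(y-b_i)^TA_i(y-b_i),\qquad H=\mathrm{diag}(A_1,\dots,A_n).
$$

\subsection{Gradient tracking with safeguarded step-sizes}

The iteration studied in \cite{dsg} is
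\begin{equation}\label{method}
x^{k+1}=\cW x^k-D_ku^k,\qquad
u^{k+1}=\cW u^k+\nabla F(x^{k+1})-\nabla F(x^k),
\end{equation}
with $u^0=\nabla F(x^0)$ and $D_k=\mathrm{diag}(d_1^kI,\dots,d_n^kI)$. The
step-sizes $d_i^k$ belong to $\cD=[\dmin,\dmax]\subset(0,\infty)$.

For quadratic costs, put $e=x-x^*$ and $z=u-He$. One iteration with the
step-size matrix $D$ is the linear map $M(D):(e,u)\mapsto(e^+,u^+)$, where
\begin{equation}\label{error}
e^+=\cW e-Du,\qquad u^+=\cW u+H(e^+-e),\qquad z^+=z-(I-\cW)u.
\end{equation}
Since $z^0=\nabla F(x^*)\in\ker\cJ$, we regard $M(D)$ as a map on
$$
\cX=\{\xi=(e,u):\ \cJ(u-He)=0\},\qquad \dim\cX=(2n-1)d.
$$
Every point of $\cX$ is an initial state: take $x^0=e$ and
$(b_1,\dots,b_n)=-H^{-1}z$, for which $y^*=0$.

Write $M(\alpha)=M(\alpha I)$. A \emph{terminating schedule} is a list
$\alpha_0,\dots,\alpha_{K-1}$ with
$$
M(\alpha_{K-1})\cdots M(\alpha_0)=0.
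$$
Equivalently, $D_k=\alpha_kI$ gives $x^K=x^*$ and $u^K=0$ for all $x^0$ and all
$b_i$.

\subsection{Centralized gradient method}

For a quadratic with Hessian $A$, the gradient method multiplies the error by
$\prod_k(I-\alpha_kA)$. This product vanishes exactly when the $\alpha_k$
include all reciprocal eigenvalues of $A$. The argument rests on commutativity,
which ensures that an eigenvector removed by one step never returns. The
matrices $M(\alpha)$ do not commute, even when all $A_i$ are equal.

\subsection{A consequence of Kronecker's theorem}

Let $\Gamma$ be a finitely generated additive subgroup of $\R$ with
$\Gamma\cap\pi\mathbb Z=\{0\}$. A \emph{$\Gamma$-sequence} is a finite sum
$\phi(k)=\sum_jp_j(k)\exp(\zeta_jk)$ that is real for all real $k$, where the
$p_j$ are nonzero polynomials and the $\zeta_j\in\R+\ii\Gamma$ are distinct.
These sums form a ring. Put $\rho(\phi)=\max_j\exp(\re\zeta_j)$ and
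$\rho(0)=0$.

\begin{lemma}\label{kron}
For any finite family of $\Gamma$-sequences there are $c>0$ and a set
$\cK\subset\mathbb N$, containing infinitely many even and infinitely many odd
numbers, such that each member $\phi$ has constant sign on $\cK$ and satisfies
$|\phi(k)|\ge c\rho(\phi)^k$ there.
\end{lemma}

\begin{proof}
Each nonzero member equals $k^s\rho(\phi)^k(g(k)+o(1))$, where $g$ is a nonzero
real trigonometric polynomial with frequencies in $\Gamma$. Choose
$\theta\in\R$ at which none of these $g$ vanishes. Let
$\gamma=(\gamma_1,\dots,\gamma_q)$ be a $\mathbb Z$-basis of $\Gamma$. The
numbers $\gamma_1,\dots,\gamma_q,\pi$ are rationally independent. By
Kronecker's theorem, the multiples $2k\gamma$, $k\ge k_0$, are dense in
$(\R/2\pi\mathbb Z)^q$ for every $k_0$. So $k\gamma\to\theta\gamma$ modulo
$2\pi$ along an increasing sequence of even $k$, and also along one of odd $k$.
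Along both, $g(k)\to g(\theta)$ for every $g$. Take for $\cK$ the union of
their tails.
\end{proof}

\section{Error dynamics of the distributed method}

Throughout this section $\lambda_n>0$.

\subsection{Symmetry and invariant subspaces}

Define on $\cX$ the symmetric bilinear form
$$
[\xi,\xi']=e^Tu'+z^Te'=u^TH^{-1}u'-z^TH^{-1}z'.
$$
It is nondegenerate, because $(u,z)$ ranges over $\R^{nd}\times\ker\cJ$. Since
$z^+=\cW u-He$, we have
\begin{equation}\label{sym}
[M(\alpha)\xi,\xi']=e^T\cW u'+u^T\cW e'-e^THe'-\alpha\,u^Tu'.
\end{equation}
This expression is symmetric in $\xi,\xi'$. Thus all the matrices $M(\alpha)$
are self-adjoint for one and the same indefinite form. We also note that
\begin{equation}\label{obs}
\xi\in\cX,\quad u=u^+=0\quad\Longrightarrow\quad\xi=0.
\end{equation}
Indeed, \eqref{error} then gives $e=\cJ e$, and so $e^THe=e^T\cJ He=0$.

Call $(\cW,H)$ \emph{irreducible} if the two matrices have no common invariant
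subspace other than $\{0\}$ and the whole space.

\begin{lemma}\label{irr}
Let $(\cW,H)$ be irreducible. A nonzero subspace $U\subset\cX$ that is
invariant under $M(\alpha)$ for two values of $\alpha$ equals $\cX$.
\end{lemma}

\begin{proof}
As $M(\alpha)$ is affine in $\alpha$, the subspace $U$ is invariant under
$M(0)$ and under $M(0)-M(1):(e,u)\mapsto(u,Hu)$. Hence
$Y=\{y:(y,Hy)\in U\}$ contains the $u$-component of every element of $U$, and
$Y\ne\{0\}$ by \eqref{obs}. Applying this to $(y,Hy)$ and $M(0)(y,Hy)$ shows
that $Y$ is invariant under $H$ and $\cW H+H\cW-H$.

The orthogonal projector $P$ onto $Y$ commutes with these two symmetric
matrices. So $X=P\cW-\cW P$ satisfies $XH+HX=0$, and $X=0$ because $H\succ0$.
By irreducibility, $Y$ is the whole space.

The orthogonal complement of $U$ for $[\cdot,\cdot]$ is invariant under $M(0)$.
Its elements satisfy $0=[(y,Hy),\xi']=y^Tu'$ for all $y$. It is therefore
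$\{0\}$ by \eqref{obs}, and $U=\cX$.
\end{proof}

\subsection{Eigenvalues}

Two step-sizes will be important:
$$
\alpha_s=\min_{y\ne0}\frac{\|\cW y\|^2}{y^THy},\qquad
\alpha_c=\min_{y\ne0}\frac{\|(I+\cW)y\|^2}{2\,y^THy}.
$$
The first is the smallest $\alpha$ at which $M(\alpha)$ is singular. The second
is the stability limit: the constant step-size method converges if and only if
$\alpha<\alpha_c$ \cite[Theorem~1]{yang}. From the definitions,
\begin{equation}\label{order}
\lambda_n^2/L\le\alpha_s<\alpha_c\le2/\|H\|.
\end{equation}
Equality on the left requires a vector $y\neq0$ with $\cW y=\lambda_ny$ and
$Hy=Ly$. Define
$$
T_\alpha(t)=(tI-\cW)^2+\alpha(t-1)H,\qquad
S_\alpha(t)=\frac{T_\alpha(t)}{1-t}=\frac{(\cW-tI)^2}{1-t}-\alpha H.
$$
For $t<\lambda\le1$, the function $(\lambda-t)^2/(1-t)$ decreases in $t$. So,
for $t<\lambda_n$, the matrix $S_\alpha(t)$ strictly decreases in both $t$ and
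$\alpha$.

\begin{lemma}\label{spec}
Let $\alpha>0$.
\begin{itemize}
\item[(a)] A number $t$ is an eigenvalue of $M(\alpha)$ if and only if $t\ne1$
and $T_\alpha(t)$ is singular.
\item[(b)] Real eigenvalues are less than $1$. Non-real eigenvalues satisfy
$\re t\ge\lambda_n$ and $|t|^2\le1-\alpha\mu$.
\item[(c)] An eigenvalue $t\le0$ is semisimple, and $[\cdot,\cdot]$ is positive
definite on its eigenspace.
\item[(d)] If $\alpha<\alpha_s$, there is no eigenvalue $t\le0$. If
$\alpha=\alpha_c$, then $-1$ is an eigenvalue.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The eigenvector equations are $\alpha u=(\cW-tI)e$ and
$(tI-\cW)u=(t-1)He$. Eliminating $u$ gives $T_\alpha(t)e=0$ with $e\ne0$. For
$t\ne1$, applying $\cJ$ to the second equation shows that any solution lies in
$\cX$. For $t=1$ we get $\cW e=e$ and $u=0$, which \eqref{obs} excludes.

(b) For $t>1$ we have $T_\alpha(t)\succ0$. Let $t$ be non-real, with
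$T_\alpha(t)e=0$ and $\|e\|=1$. The real monic quadratic
$p(\tau)=e^*T_\alpha(\tau)e$ has the roots $t$ and $\bar t$. Hence
$|1-t|^2=p(1)\le(1-\lambda_n)^2$ and $|t|^2=p(0)\le1-\alpha\mu$.

(c) Here $0\prec\cW-tI\preceq(1-t)I$. So a real eigenvector satisfies
$$
\alpha[\xi,\xi]=2e^T(\cW-tI)e-\frac{\|(\cW-tI)e\|^2}{1-t}
\ge e^T(\cW-tI)e>0.
$$
A relation $\xi=(M(\alpha)-tI)\eta$ would give $[\xi,\xi]=0$ by
self-adjointness, so there is no Jordan chain.

(d) If $\alpha<\alpha_s$ and $t\le0$, then
$S_\alpha(t)\succeq S_\alpha(0)\succ0$. The matrix $T_{\alpha_c}(-1)$ is
singular by the definition of $\alpha_c$.
\end{proof}

Let $\Gamma_\alpha\subset\R$ be the group generated by the principal arguments
of the \emph{non-real} eigenvalues of $M(\alpha)$. Call $\alpha$
\emph{nonresonant} if $\Gamma_\alpha\cap\pi\mathbb Z=\{0\}$.

\begin{lemma}\label{nonres}
All but countably many $\alpha>0$ are nonresonant.
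\end{lemma}

\begin{proof}
Put $c=\lambda_n/2$, and fix integers $m_1,\dots,m_q$ and $l\ne0$. Let $Z$ be
the set of $\alpha\ge0$ for which $M(\alpha)$ has eigenvalues $t_1,\dots,t_q$,
not necessarily distinct, with
\begin{equation}\label{rel}
\re t_j\ge c\ \text{ for all }j,\qquad \sum_jm_j\log t_j=2\pi\ii\,l.
\end{equation}
Here $\log$ is the principal branch. By Lemma~\ref{spec}(b) and the identity
$2\ii\arg t=\log t-\log\bar t$, every resonant $\alpha$ lies in one of these
countably many sets. It suffices to show that $Z$ has no accumulation point.

The set $Z$ is closed. It does not contain $0$, because the eigenvalues of
$M(0)$ are eigenvalues of $W$, hence positive. Suppose that $Z$ has an
accumulation point, and let $\beta>0$ be the smallest one. By Puiseux's
theorem, for some integer $p\ge1$ the eigenvalues of $M(\beta+w^p)$ are
holomorphic functions of $w$ near $0$. One fixed choice $t_1(w),\dots,t_q(w)$
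of these functions satisfies \eqref{rel} along a sequence of nonzero $w\to0$.
Therefore $\re t_j(0)\ge c$, and the equation in \eqref{rel} holds for all
small $w$.

Take small $w$ with $w^p<0$, and put $\alpha=\beta+w^p$. We claim that
$\re t_j(w)\ge c$. This is clear if $\re t_j(0)>c$. Otherwise, by
Lemma~\ref{spec}(b), $t_j(0)=c$ and $t_j(w)$ is real. If $t_j(w)\le c$, then
$S_\alpha(t_j(w))$ equals $S_\beta(c)$ plus a small positive definite matrix.
Such a sum is nonsingular, contrary to Lemma~\ref{spec}(a). The claim follows.
So $Z$ contains an interval to the left of $\beta$, which contradicts the
choice of $\beta$.
\end{proof}

\subsection{Generic Hessians}

Call $H$ \emph{generic} if $(\cW,H)$ is irreducible and $M(\alpha)$ has simple
spectrum for some $\alpha$. The spectrum is then simple for all but finitely
many $\alpha$, since the discriminant is a polynomial in $\alpha$.

\begin{lemma}\label{ae}
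For each $W$, Lebesgue almost all tuples $(A_1,\dots,A_n)$ of positive definite
matrices give a generic $H$.
\end{lemma}

\begin{proof}
For almost all tuples, $H$ has simple spectrum and no eigenvector of $A_i$ is
orthogonal to an eigenvector of $A_j$, $j\ne i$. An $H$-invariant subspace is
then spanned by eigenvectors of $H$, each supported at one node. If it is also
$\cW$-invariant and contains one eigenvector at node $i$, it contains all
eigenvectors at the neighbors of $i$. Irreducibility follows from A2.

In the coordinates $(e,z)$, the entries of $M(1)$ are polynomials in $H$. So is
the discriminant of its characteristic polynomial $\chi$, and we must show that
this discriminant is not identically zero. On the whole of $\R^{2nd}$, the map
\eqref{error} preserves $\cJ z$, and a block determinant expansion gives its
characteristic polynomial as $\det T_1(t)$. Thus $(t-1)^d\chi=\det T_1(t)$.

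Let $H=\mathrm{diag}(h_1,\dots,h_{nd})$ with indeterminate entries. If the
discriminant vanished, $\chi$ would have a repeated irreducible factor in
$\R[t,h]$. Since $\det T_1(t)$ has degree one in each $h_j$, this factor would
depend on $t$ only. It would divide the coefficient $(t-1)^{nd}$ of
$h_1\cdots h_{nd}$. Then $1$ would be an eigenvalue of $M(1)$, contrary to
Lemma~\ref{spec}(a).
\end{proof}

\section{Termination results}

The proofs are by contradiction. If no product of the matrices $M(\alpha)$
vanishes, certain quadratic forms cannot change their inertia as the step-sizes
move through $\cD$. We show that short and long step-sizes force different
inertias.

In the next two lemmas, assume that $\lambda_n>0$, that $\dmin<\dmax$, and that
\emph{$\cD$ contains no terminating schedule}. A \emph{product} is a map
$P=M(\alpha_{k-1})\cdots M(\alpha_0)$ with $k\ge0$ and all $\alpha_j\in\cD$.
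Its adjoint $P^\dagger$ for $[\cdot,\cdot]$ is the product in the reverse
order. Let $r\ge1$ be the least rank of a product, and call the range of a
product of rank $r$ a \emph{minimal subspace}. Products map minimal subspaces
onto minimal subspaces. Hence, by Lemma~\ref{irr},
\begin{equation}\label{span}
\text{if $(\cW,H)$ is irreducible, the minimal subspaces span $\cX$.}
\end{equation}
Fix a minimal subspace $V$ with basis $v_1,\dots,v_r$. For a linear map $P$,
let $G(P)$ be the $r\times r$ matrix with entries $[Pv_a,v_b]$.

\begin{lemma}\label{parity}
There are integers $\nu_0,\nu_1$ such that, for all $\alpha\in\cD$ and $k\ge0$,
the matrix $G(M(\alpha)^k)$ is nonsingular and has $\nu_0$ negative eigenvalues
if $k$ is even, and $\nu_1$ if $k$ is odd.
\end{lemma}

\begin{proof}
Let $V$ be the range of a product $E$ of length $K$. For any product $P$, the
product $E^\dagger PE$ has rank exactly $r$. Since
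$[E^\dagger PE\xi,\xi']=[PE\xi,E\xi']$, the matrix $G(P)$ is nonsingular.

If the step-sizes of $P$ form a palindrome, then $G(P)$ is symmetric. The
palindromes in $\cD^k$ form a convex set. So the number $\nu_k$ of negative
eigenvalues of $G(P)$ is the same for all palindromes of length $k$.

Let $P'$ be a product of length $j\ge0$. Since $EP'E$ has rank $r$, the map
$EP'$ sends $V$ onto $V$. Thus $G((EP')^\dagger P\,EP')$ is congruent to
$G(P)$, and $\nu_{k+2K+2j}=\nu_k$ for all $k,j\ge0$. In particular,
$\nu_{k+2}=\nu_{k+2+2K}=\nu_k$.
\end{proof}

Now let $\alpha\in\cD$ be nonresonant, and write $M=M(\alpha)$. Let $\Pi$ be
the spectral projector of $M$ for its negative eigenvalues. Define the
symmetric matrices
$$
R_k=G\big(M^k(I-\Pi)\big),\qquad N_k=G\big((-M)^k\Pi\big),
$$
so that $G(M^k)=R_k+(-1)^kN_k$. By Lemma~\ref{spec}(c), $N_k\succeq0$, and for
$k\ge1$ the entries of $R_k$ and $N_k$ are $\Gamma_\alpha$-sequences. The same
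is then true of the coefficients in
$$
\det(R_k+\tau N_k)=\sum_{j=0}^rc_j(k)\tau^j.
$$

\begin{lemma}\label{key}
(a) If $M$ has no negative eigenvalue, then $\nu_0=\nu_1$.

(b) If $\nu_0=\nu_1$, then $\rho(c_j)\le\rho(c_0)$ for every $j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{kron} to the $c_j$ and to the coefficients of the
characteristic polynomials of $R_k+N_k$ and $R_k-N_k$. By Descartes' rule, the
signs of the latter coefficients determine the inertia of these symmetric
matrices. So each of the two has constant inertia on $\cK$. For even $k$ the
first equals $G(M^k)$, and for odd $k$ the second does. Consequently, for
\emph{every} $k\in\cK$ both are nonsingular, with $\nu_0$ and $\nu_1$ negative
eigenvalues respectively. When $N_k=0$, this proves (a).

Suppose that $\nu_0=\nu_1$ and $k\in\cK$. Each ordered eigenvalue of
$R_k+\tau N_k$ is nondecreasing in $\tau$, and has the same nonzero sign at
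$\tau=-1$ and $\tau=1$. So the determinant has no zero in $[-1,1]$. It equals
$c_0(k)\prod_a(1+\tau\eta_a)$, where the $\eta_a$ are the eigenvalues of the
symmetric matrix $N_k^{1/2}R_k^{-1}N_k^{1/2}$. Hence $|\eta_a|<1$, and
$$
c\,\rho(c_j)^k\le|c_j(k)|\le\binom rj|c_0(k)|,\qquad k\in\cK.
$$
Taking $k$-th roots and letting $k\to\infty$ proves (b).
\end{proof}

We can now prove the main result.

\begin{te}\label{generic}
Suppose that A1--A3 hold, $\lambda_n>0$, and $H$ is generic. If
$\dmin<\alpha_s$ and $\dmax\ge\alpha_c$, then $[\dmin,\dmax]$ contains a
terminating schedule. In particular, for almost all local Hessians there is a
terminating schedule in $[\lambda_n^2/L,\,2/L]$, where $L=\max_i\|A_i\|$.
\end{te}

\begin{proof}
Suppose that there is no terminating schedule in $\cD$. By Lemma~\ref{nonres},
the interval $[\dmin,\alpha_s)$ contains a nonresonant step-size.
Lemmas~\ref{spec}(d) and~\ref{key}(a) then give $\nu_0=\nu_1$ for every minimal
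subspace.

Next choose a nonresonant $\alpha\in\cD$ close to $\alpha_c$, such that the
eigenvalues $t_j$ of $M=M(\alpha)$ are simple and nonzero. By
Lemma~\ref{spec}(b),(d) and continuity, $M$ has a real eigenvalue $t_1$ near
$-1$ with
\begin{equation}\label{dom}
|t_1|>|t_j|\quad\text{whenever }t_j\notin(-\infty,0).
\end{equation}
Extend $[\cdot,\cdot]$ bilinearly to complex vectors. The eigenvectors $\xi_j$
are mutually orthogonal, and by nondegeneracy we may scale them so that
$[\xi_j,\xi_j]=1$. By \eqref{span}, we can take a minimal subspace $V$ that is
not orthogonal to $\xi_1$. The vectors
$$
q_j=([v_1,\xi_j],\dots,[v_r,\xi_j])^T
$$
span $\mathbb C^r$, and $q_1\ne0$.

Put $(\zeta_j,\varepsilon_j)=(\log|t_j|,1)$ if $t_j<0$, and
$(\zeta_j,\varepsilon_j)=(\log t_j,0)$ otherwise. Then
$R_k+\tau N_k=\sum_j\tau^{\varepsilon_j}\exp(k\zeta_j)\,q_jq_j^T$. Call an
index set $B$ a \emph{basis} if the vectors $q_j$, $j\in B$, form a basis of
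$\mathbb C^r$, and let $q_B$ be the matrix with these columns. The
Cauchy--Binet formula gives
\begin{equation}\label{cb}
\det(R_k+\tau N_k)=\sum_{B}(\det q_B)^2\,\tau^{\varepsilon(B)}
\exp(k\zeta(B)),
\end{equation}
where $B$ runs over the bases, and $\varepsilon(B)$, $\zeta(B)$ denote sums
over $j\in B$.

Give the index $j$ the weight $(\re\zeta_j,\im\zeta_j,\varepsilon_j)$, and
order $\R^3$ lexicographically. The weights are distinct because the spectrum
is simple. It follows that the basis $B^*$ of largest total weight is unique.
Indeed, two different bases can always swap a pair of non-shared elements and
both remain bases, and one of them gains weight in the swap. So the term of
$B^*$ in \eqref{cb} is not cancelled, and
$$
\rho(c_{\varepsilon(B^*)})=\exp(\re\zeta(B^*)).
$$

On the other hand, let $B$ be a basis with $\varepsilon(B)=0$. Since
$q_1\ne0$, replacing a suitable element of $B$ by the index $1$ gives another
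basis. By \eqref{dom}, this strictly increases $\re\zeta(B)$. Therefore
$\rho(c_0)<\exp(\re\zeta(B^*))$, contrary to Lemma~\ref{key}(b).

The last assertion follows from Lemma~\ref{ae} and \eqref{order}. The first
inequality in \eqref{order} is strict here, because an irreducible pair has no
common eigenvector.
\end{proof}

The theorem covers the experiments in \cite[Section~5]{dsg} with probability
one. There the Hessians have a density, $L\le101$, and $\lambda_n\ge1/n\ge0.01$
by Gershgorin's theorem. The safeguard interval $[10^{-8},10/(3L)]$ used in
those experiments therefore contains a terminating schedule.

The next result shows that the stability limit is the right threshold, even if
the step-sizes may differ across nodes and depend on the iterates.

\begin{prop}\label{sharp}
Let $\dmax<2/L$ and $q=\max\{|1-\dmin\mu|,|1-\dmax L|\}$. Suppose that
$2(1+L/\mu)(1-\lambda_n)\le1-q$. If $u^0=0$, then
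$\|z^k\|\ge\lambda_n^k\|z^0\|$ for all $k$ and all choices of $d_i^k\in\cD$.
\end{prop}

\begin{proof}
By \eqref{error},
$$
u^+=(I-HD)u-(I-\cW)u-H(I-\cW)H^{-1}(u-z),
$$
and $\|I-HD\|\le q$. If $\|u\|\le\|z\|$, it follows that
$$
\|u^+\|\le\big(q+(1+2L/\mu)(1-\lambda_n)\big)\|z\|
\le\lambda_n\|z\|\le\|z^+\|.
$$
Induction completes the proof.
\end{proof}

With $L=\|H\|$, we have $\alpha_s\to1/L$ and $\alpha_c\to2/L$ as $W\to I$. So
$\alpha_c$ in Theorem~\ref{generic} cannot be replaced by $c\,\alpha_c$ for any
constant $c<1$.

We turn to arbitrary Hessians. The hardest cases are those in which $\cW$ and
$H$ have a common eigenvector $y$, with eigenvalues $\lambda$ and $h$. States
whose components are multiples of $y$ form an invariant subspace, which we call
the \emph{mode} $(\lambda,h)$. Put $a=\alpha h$ and $\ell=1-\lambda$. If
$\lambda=1$, the mode is one-dimensional and $M(\alpha)$ acts as $1-a$.
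Otherwise, in scalar coordinates,
\begin{equation}\label{mode}
u^+=(2\lambda-1-a)u+\ell z,\qquad z^+=z-\ell u.
\end{equation}
This map has characteristic polynomial $(t-\lambda)^2+a(t-1)$ and determinant
$\lambda^2-a$.

\begin{te}\label{all}
Suppose that A2--A3 hold, and fix $d\ge1$ and $0<\mu\le L$. The interval
$[\dmin,\dmax]$ contains a terminating schedule for each choice of local
Hessians $\mu I\preceq A_i\preceq LI$ if and only if \eqref{exact} holds.
\end{te}

\begin{proof}
\emph{Necessity.} Take all $A_i=hI$, with $h=\mu$ or $h=L$. On each mode, a
terminating schedule must contain a singular step. The modes $(1,\mu)$ and
$(\lambda_n,L)$ give $1/\mu\in\cD$ and $\lambda_n^2/L\in\cD$. In particular,
$\lambda_n\ne0$. In the coordinates $(he,u)$, the map \eqref{mode} has the
matrix
$$
\begin{bmatrix}\lambda&-a\\ \lambda-1&\lambda-a\end{bmatrix}.
$$
If $\lambda<0$, all its entries are negative and no product vanishes. So
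$\lambda_n>0$.

Finally, suppose that $\dmax\le2\lambda_2/\mu$. On the mode
$(\lambda,h)=(\lambda_2,\mu)$ we then have $0<a\le2\lambda$. If $|u|\le z$,
then
$$
z^+-u^+=\lambda z-(\lambda-a)u\ge0,\qquad
z^++u^+=(2-\lambda)z+(3\lambda-2-a)u\ge0,
$$
and $z^+\ge\lambda z$. Starting from $u^0=0$ and $z^0=1$, every sequence of
common step-sizes in $\cD$ gives
\begin{equation}\label{limit}
z^k\ge\lambda_2^k,\qquad k=0,1,\dots
\end{equation}

\emph{Sufficiency.} Split $\R^{nd}$ into an orthogonal sum of common invariant
subspaces $Y$ of $\cW$ and $H$, on each of which the pair is irreducible. Then
$\cX$ is the direct sum of the invariant subspaces $\cX\cap(Y\times Y)$.
Schedules for the summands can be concatenated, so we may restrict all maps to
one $Y$. Lemmas~\ref{irr}--\ref{nonres}, \ref{parity} and \ref{key} remain
valid there, since their proofs use only that $\cW$ and $H$ are symmetric with
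the stated spectral bounds. Suppose that there is no terminating schedule on
this summand.

We first show that $\nu_0=\nu_1$ for every minimal subspace. If
$\dmin<\alpha_s$, this follows as in Theorem~\ref{generic}. Otherwise
$\dmin=\alpha_s=\lambda_n^2/L$, so $Y$ is spanned by a common eigenvector. Then
$M(\dmin)$ has the eigenvalues $0$ and $2\lambda_n-\lambda_n^2>0$, and
Lemma~\ref{key}(a) applies with $\alpha=\dmin$.

Now let $\beta=\dmax$. Since $\beta\mu\ge1$, formula \eqref{sym} gives
$$
[M(\beta)\xi,\xi]\le2\|e\|\|u\|-\mu\|e\|^2-\beta\|u\|^2\le0.
$$
So $\nu_1=r$, and hence $\nu_0=r$. That is,
\begin{equation}\label{neg}
[M(\beta)^k\xi,\xi]<0
\end{equation}
for every $k\ge0$ and every nonzero $\xi$ in a minimal subspace.

By Lemma~\ref{spec}(b), all eigenvalues of $M(\beta)$ are real. We claim that
for each eigenvalue $t>0$ there is an eigenvalue below $-t$. Let
$T_\beta(t)e=0$ with $e\ne0$, and put $\bar e=\cJ e$ and $\tilde e=e-\bar e$.
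Then
$$
\tilde e^TT_\beta(t)\tilde e=\bar e^TT_\beta(t)\bar e
\le-t(1-t)\|\bar e\|^2.
$$
In particular $\tilde e\ne0$. Since
$T_\beta(-t)=T_\beta(t)+2t(2\cW-\beta H)$, we obtain
$$
\tilde e^TT_\beta(-t)\tilde e\le2t(2\lambda_2-\beta\mu)\|\tilde e\|^2<0.
$$
As $T_\beta(\tau)\succ0$ for large negative $\tau$, the claim follows from
Lemma~\ref{spec}(a).

The matrix $M(\beta)$ is not nilpotent, since no product vanishes. By the
claim, its smallest eigenvalue $t_1$ is negative and exceeds all other
eigenvalues in modulus. Let $\Pi_1$ be its spectral projector. By \eqref{span},
some $\xi$ in a minimal subspace has $\Pi_1\xi\ne0$. Lemma~\ref{spec}(c) gives
$$
[M(\beta)^k\xi,\xi]=t_1^k\big([\Pi_1\xi,\Pi_1\xi]+o(1)\big)>0
$$
for large even $k$. This contradicts \eqref{neg}.
\end{proof}

The transition is abrupt. Let $A_i=\mu I$, $\lambda_n>0$, $\lambda_2\ge1/2$ and
$\dmin\le\lambda_n^2/\mu$. For $\dmax\le2\lambda_2/\mu$, no sequence of common
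step-sizes improves on the rate $\lambda_2$, by \eqref{limit}. For any larger
$\dmax$, the error can be removed completely.

Termination on quadratics also has a consequence for general costs.

\begin{cor}\label{super}
Suppose that A1--A3 hold and that $\cD$ satisfies \eqref{exact}, or the
hypotheses of Theorem~\ref{generic} with $A_i=\nabla^2f_i(y^*)$. Suppose also
that the method converges with the constant step-size $\dmin$, as it does for
all small enough $\dmin$ \cite{quli}. Then for every $x^0$ there is an
eventually periodic sequence of common step-sizes in $\cD$ with
$\|x^k-x^*\|^{1/k}\to0$.
\end{cor}

\begin{proof}
Put $z=u-\nabla F(x)+\nabla F(x^*)$. One iteration is a $C^1$ map of
$(e,z)\in\R^{nd}\times\ker\cJ$ that fixes the origin. Its derivative there is
$M(\alpha)$, formed with $A_i=\nabla^2f_i(y^*)$. The composition $\Phi$ of
these maps along a terminating schedule therefore satisfies
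$\|\Phi(\xi)\|=o(\|\xi\|)$. With the constant step-size $\dmin$ we have
$x^k\to x^*$, and so $u^k\to0$ by \eqref{method}. Use this step-size until the
state enters a ball about the origin on which $\|\Phi(\xi)\|\le\|\xi\|/2$, and
repeat the schedule from then on.
\end{proof}

\section{Explicit schedules}

The proofs in Section~4 give no bound on the length of a schedule. This section
provides bounds in two cases. In the first, all nodes have the same Hessian, as
in average consensus.

\begin{te}\label{common}
Suppose that A1--A3 hold, $\lambda_n>0$, and $A_1=\dots=A_n$. Let $w$ be the
smallest edge weight. Then $[\lambda_n^2/L,\,3/\mu]$ contains a terminating
schedule of length at most $nd\,(6+2\log_2(1/w))$.
\end{te}

\begin{proof}
The space $\cX$ is a direct sum of $nd$ modes, which we remove one at a time. A
mode with $\lambda=1$ is removed by the step $a=1$. For $\lambda<1$, the step
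$a=\lambda^2$ in \eqref{mode} maps $(u,z)$ to $(z-\ell u)(\ell,1)$. Start from
$(u_0,z_0)=(\ell,1)$ and iterate \eqref{mode} with a constant $a$. If $z_k=0$,
the mode is removed by the $k+1$ steps
$$
\lambda^2,\ \underbrace{a,\dots,a}_{k-1},\ \lambda^2.
$$

For $a=\lambda^2$ we have $z_k=(1-\ell^2)^k>0$. For $a=3$, the characteristic
roots satisfy $-4<t_-<-2$ and $\lambda<t_+<1$, and
$1-t_+=(t_+-\lambda)^2/3\le\ell^2/3$. Since $z_1=1-\ell^2$,
$$
z_k=(1-c)t_+^k+c\,t_-^k,\qquad
c=\frac{t_+-z_1}{t_+-t_-}\in\Big[\frac{2\ell^2}{15},1\Big).
$$
Thus $z_k<0$ for the least odd $k$ with $2^k\ge8/\ell^2$. By continuity,
$z_k=0$ for this $k$ and some $a\in(\lambda^2,3)$. The mode costs at most
$6+2\log_2(1/\ell)$ steps. Finally, the matrix-tree theorem gives
$\prod_{j\ge2}(1-\lambda_j)\ge nw^{n-1}$, and summing over the modes proves the
bound.
\end{proof}

If the $nd$ numbers $\lambda^2/h$ are distinct, each step lowers the rank by at
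most one, so $(2n-1)d$ steps are necessary. The bound is then optimal up to a
factor $O(\log(1/w))$.

As an illustration, let $A_i=I$ and
$W=\frac12(I+\frac1n\mathbf 1\mathbf 1^T)$. Then
$\frac14,\frac52,\frac52,\frac14,1$ is a terminating schedule. On a mode with
$\lambda=\frac12$, the first step gives a multiple of $(u,z)=(1,2)$, and the
next three act as
$$
(1,2)\mapsto(-\tfrac32,\tfrac32)\mapsto(\tfrac92,\tfrac94)\mapsto(0,0).
$$
The last step removes the modes with $\lambda=1$.

The second case is the scalar model from which the DSG step-sizes are derived
in \cite[Subsection~3.2]{dsg}. Here the step-sizes may differ across nodes, and
no safeguards are imposed.

\begin{te}\label{scalar}
Suppose that A1--A3 hold, $d=1$, and $w_{ii}>1/2$ for all $i$. Let $\Delta$ be
the diameter of the network. For any $H=\mathrm{diag}(h_1,\dots,h_n)$ there are
positive diagonal matrices $D_0,\dots,D_{K-1}$, with $K\le(2n-1)(2\Delta+3)$,
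such that $M(D_{K-1})\cdots M(D_0)=0$.
\end{te}

\begin{proof}
It suffices to send any nonzero state to zero in at most $2\Delta+3$ steps.
Doing so for a vector in the range of the current product lowers its rank, and
$\dim\cX=2n-1$. By linearity we may change the sign of the state at any time.
By \eqref{obs}, we have $u\ne0$ after at most one step.

Suppose that $u_i<0$ on a nonempty set $S$ of nodes. Take one step with
step-size $\tau$ on $S$ and $1$ elsewhere, and then one with step-size $1/\tau$
everywhere. As $\tau\to\infty$, the resulting $u$-component divided by $\tau$
tends to $(WH+HW-H)y$, where $y=-u$ on $S$ and $y=0$ elsewhere. This matrix has
diagonal entries $(2w_{ii}-1)h_i>0$ and off-diagonal entries $w_{ij}(h_i+h_j)$.
So, for large $\tau$, the new $u$ is positive on $S$ and on its neighbors.
After at most $2\Delta$ such steps we may assume that $u<0$ entrywise.

In the next step, $z^+$ does not depend on $D$, while $u^+$ can be made equal
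to any vector with large enough entries. Choose $u^+=v$, where $(I-W)v=z^+$ and
$v$ is made large and positive by adding a multiple of $\mathbf 1$. Then
$e^+=H^{-1}Wv>0$. A last step with $d_i=(We^+)_i/v_i>0$ gives $e=z=0$.
\end{proof}

\section{Conclusion}

With positive definite weights, gradient tracking has the finite termination
property of the centralized gradient method, and the step-sizes alone achieve
it. To cover all quadratics, the centralized interval $[1/L,1/\mu]$ must be
enlarged exactly as in \eqref{exact}. For almost all quadratics, it is enough
for the upper safeguard to reach the stability limit of the constant step-size
method, however ill-conditioned the problem is.

These results describe what the safeguards allow, and they do not assert that
the DSG rule finds such step-sizes. The schedules depend on $W$ and on all
local Hessians, though not on the linear terms or the starting point, and they
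presuppose exact arithmetic. Bounding their length for general Hessians, and
approximating them from local information, remain open.

\begin{thebibliography}{99}

\bibitem{aw} Aeyels, D., Willems, J.L., Pole assignment for linear
time-invariant systems by periodic memoryless output feedback, Automatica, 28
(1992), 1159--1168.

\bibitem{silver} Altschuler, J.M., Parrilo, P.A., Acceleration by stepsize
hedging: multi-step descent and the silver stepsize schedule, Journal of the
ACM, 72 (2025).

\bibitem{bb} Barzilai, J., Borwein, J.M., Two-point step size gradient methods,
IMA Journal of Numerical Analysis, 8 (1988), 141--148.

\bibitem{glr} Gohberg, I., Lancaster, P., Rodman, L., Indefinite Linear Algebra
and Applications, Birkh\"auser, 2005.

\bibitem{hjov} Hendrickx, J.M., Jungers, R.M., Olshevsky, A., Vankeerberghen,
G., Graph diameter, eigenvalues, and minimum-time consensus, Automatica, 50
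(2014), 635--640.

\bibitem{hdl} Huang, Y., Dai, Y.H., Liu, X.W., Equipping the Barzilai--Borwein
method with the two dimensional quadratic termination property, SIAM Journal on
Optimization, 31 (2021), 3068--3096.

\bibitem{dsg} Jakoveti\'c, D., Kreji\'c, N., Krklec Jerinki\'c, N., Exact
spectral-like gradient method for distributed optimization, arXiv:1901.05682,
2019.

\bibitem{mjk} Malaspina, G., Jakoveti\'c, D., Kreji\'c, N., Linear convergence
rate analysis of a class of exact first-order distributed methods for
weight-balanced time-varying networks and uncoordinated step sizes,
arXiv:2007.08837, 2020.

\bibitem{diging} Nedi\'c, A., Olshevsky, A., Shi, W., Achieving geometric
convergence for distributed optimization over time-varying graphs, SIAM Journal
on Optimization, 27 (2017), 2597--2633.

\bibitem{njyu} Nguyen, E.D.H., Jiang, X., Ying, B., Uribe, C.A., On graphs with
finite-time consensus and their use in gradient tracking, arXiv:2311.01317,
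2023.

\bibitem{quli} Qu, G., Li, N., Harnessing smoothness to accelerate distributed
optimization, IEEE Transactions on Control of Network Systems, 5 (2018),
1245--1260.

\bibitem{rr} Radjavi, H., Rosenthal, P., Simultaneous Triangularization,
Springer, 2000.

\bibitem{raydan} Raydan, M., On the Barzilai and Borwein choice of steplength
for the gradient method, IMA Journal of Numerical Analysis, 13 (1993),
321--326.

\bibitem{sh} Sundaram, S., Hadjicostis, C.N., Finite-time distributed consensus
in graphs with time-invariant topologies, American Control Conference, 2007,
711--716.

\bibitem{tian} Tian, Q., Chai, L., Xu, J., Exact worst-case convergence rates
of distributed gradient tracking methods, arXiv:2607.23601, 2026.

\bibitem{wang} Wang, Y., Ballotta, L., Carli, R., Iannelli, A., Cao, X.,
Schenato, L., Adaptive stepsizes with certified convergence in distributed
gradient tracking with quadratic costs, arXiv:2608.03548, 2026.

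\bibitem{yang} Yang, T., George, J., Qin, J., Yi, X., Wu, J., Distributed least
squares solver for network linear equations, Automatica, 113 (2020);
arXiv:1810.00156.

\bibitem{yuan} Yuan, Y., A new stepsize for the steepest descent method,
Journal of Computational Mathematics, 24 (2006), 149--156.

\end{thebibliography}
\end{document}
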